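# On the Cost of Synchronizing Inexact Gradient Descent without an Error-Free Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact gradient descent among peers can keep its local replicas together by averaging them over an error-free channel. We determine the cost of removing that channel. In each round a peer transmits a vector in $\mathbb R^n$ of norm at most $P$, and each neighbor receives it with its own arbitrary error of norm at most $\epsilon<P$. Algorithms are deterministic and local computation is free. On a fixed connected network, agreeing exactly on an $\eta$-approximation to a sum of vectors from the unit ball takes
$$\Theta\Big(1+\frac{\ln(1/\eta)}{\ln(P/\epsilon)+1/n}\Big)$$
rounds, uniformly in $n$, $P/\epsilon$ and $\eta\le 1/4$. On a fully connected network, the infimum of the dimension-free contraction factors per round is exactly $\epsilon/P$. For smooth strongly convex objectives, this gives linear convergence to the exact minimizer with identical replicas. When $P<\sqrt2\,\epsilon$, we also prove that interaction is indispensable and that the cost on a star network must grow with the number of peers.

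**Index Terms:** Distributed optimization, inexact algorithms, synchronization, lower bounds.

## I. Introduction

Many distributed gradient methods keep a replica of the decision variable at every subsystem (SS). If the SSs receive differently corrupted gradients, their replicas drift apart. Ranaweera, Weeraddana, Dharmawansa and Fischione [1] allow arbitrary errors of norm at most $\epsilon$. They control the drift by averaging over a second, error-free medium whenever a local test fails, and obtain an asymptotic objective error bound proportional to $\epsilon^2$. Quantized methods [2], [3] reach the exact optimum, but assume that every bit arrives intact. Both approaches need a reliable channel, so it is natural to ask whether the inexact links can do its work.

The answer depends on the available amplitude $P$. If $P$ is unlimited, amplification makes the errors negligible. If $P\le\epsilon$, the errors can cancel every transmission. In between, one-way codes have positive rate only for $P>\sqrt2\,\epsilon$, which is the Plotkin threshold of this channel [4]. List decoding achieves $\ln(P/\epsilon)$ nats per coordinate for every $P>\epsilon$ [5], but a list of candidates does not give identical replicas. The two-way Euclidean channel in [6] concerns non-interactive codes whose signals are superimposed.

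The closest work on interaction treats binary channels with one error budget for the whole conversation. Gupta, Guruswami and Zhang [7] resolve lists in a constant number of rounds, using noiseless feedback. With corrupted feedback, Gupta, Kalai and Zhang [8] pass the one-way erasure threshold, using a number of exchanges that grows with the message length. Efremenko et al. [9] pass the one-way error threshold with one short reply. For the links of [1], iterating the usual hashing step, as in [10]–[12], gives a cost that grows like the iterated logarithm $\log^* n$.

In this paper, we remove the dependence on $n$ for every $P>\epsilon$ and prove a matching lower bound, with constants that depend only on the number of SSs. Thus the error-free medium and the error floor of [1] can both be eliminated, provided that the errors arise on the links and the SSs may encode their messages. We then identify three costs that remain below the Plotkin threshold.

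The list codes and hashing used here are standard [5], [7], [13]. Our counting bound follows Shannon's argument for zero-error feedback [14]. The Ramsey arguments adapt [11], [15], [16], and the gradient method uses differential quantization as in [2]. The main new step is an exchange after which any two competing candidates have nearly opposite codewords. It is related in spirit to the fact that fractional colorings can be computed locally when ordinary colorings cannot [17].

## II. Problem Formulation

Consider $N\ge2$ SSs on a connected undirected graph, which solve
$$\text{minimize}\quad f(x)=\textstyle\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^n .$$

**AS 1.** Each $f_i$ is $\ell_i$-strongly convex with $\ell_i>0$ and is $L_i$-smooth. SS $i$ evaluates $\nabla f_i$ exactly.

**AS 2.** In each round, SS $j$ transmits one vector $u_j\in\mathbb R^n$ with $\|u_j\|\le P$. Each neighbor $i$ receives $u_j+\epsilon_{ij}$, where $\epsilon_{ij}$ is arbitrary subject to $\|\epsilon_{ij}\|\le\epsilon$. No other communication is available.

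This is the link model of [1], with an amplitude limit and a free choice of the transmitted vector. Algorithms are deterministic, know $n$, $P$, $\epsilon$ and the graph, and must succeed for all admissible errors. We scale so that $P=1$, write $\mathbb B$ for the unit ball, and set
$$\alpha=\frac{\epsilon}{P}\in(0,1),\qquad m=\frac1{1-\alpha^2},\qquad \nu=\ln\frac1\alpha+\frac1n .$$
We will use the elementary bounds
$$\ln(1/\alpha)\ge \frac1{2m}\ \text{ for all }\alpha,\qquad \ln(1/\alpha)\le \frac4m\ \text{ for }\alpha>\frac14. \tag{1}$$

Suppose that SS $i$ holds $c_i\in\mathbb B$. An *$\eta$-synchronization* ends with all SSs holding the same vector $\hat c$, where $\|\hat c-\sum_i c_i\|\le\eta$. Then $\hat c/N$ replaces the error-free average of [1]. Let $T(n,\alpha,\eta)$ be the least number of rounds needed for this task. A string is *delivered* when its receiver knows it exactly.

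## III. Algorithm Development

### A. Characteristics of the Links

One bit can be delivered per round by transmitting $\pm e_1$. Next, suppose that unit vectors $u_1,\dots,u_k$ with mean $\bar u$ all lie within $\alpha$ of a point $y$. Then $\alpha^2\ge\frac1k\sum_i\|u_i-y\|^2\ge1-\|\bar u\|^2$, so
$$\|\bar u\|^2\ge 1/m. \tag{2}$$
In particular, if messages are encoded as distinct basis vectors, the receiver can form a list of at most $m$ messages that contains the true one.

For longer messages we use the following two results. All lemmas are proved in the Appendix.

**Lemma 1.** For $\alpha<\beta<1$ there is $K=K(\alpha,\beta)\ge2$ with the following property. For all $n$ and $T$, one of at most $\beta^{-nT}$ messages can be transmitted in $T$ rounds so that each receiver obtains a list of at most $K$ messages containing it. If $\alpha>1/4$ and $\beta=\sqrt\alpha$, then $K=O(m^2)$, and $B$ bits take at most $\lceil3mB/n\rceil$ rounds.

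**Lemma 2.** For $K\ge2$ there is a family of $KB$ maps $\{0,1\}^B\to\{1,\dots,K^2\}$ such that every set of at most $K$ strings is mapped injectively by one of them.

A receiver holding a list can name a suitable map, and the sender can reply with the value of that map, bit by bit. For $\alpha>1/4$, a delivery of $B$ bits therefore *reduces* to a delivery of $\lceil\log_2(KB)\rceil$ bits in the reverse direction. The additional cost is
$$\lceil3mB/n\rceil+O(\log 2m)\ \text{ rounds.} \tag{3}$$
No fixed number of reductions removes the dependence on $B$, so a different step is needed.

### B. Synchronization and Its Round Complexity

The idea is to exchange lists, lists of lists, and so on. Any two candidates for the sender's state then determine two increasing chains of strings, one a shift of the other. Encoding a chain with alternating signs makes the two codewords nearly opposite. By (2), they cannot both be consistent with a received vector.

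Let $J=\lceil m\rceil$ and $D=2\lceil\sqrt m\rceil$. An *object of level $0$* is a $b$-bit string, ordered as an integer. An object $z$ of level $t+1$ is a $J$-tuple $(z[1],\dots,z[J])$ of objects of level $t$.

The algorithm produces index sets $I_t\subseteq\{1,\dots,J\}$ and maps $\pi_t:I_t\to I_{t-1}$ known to both SSs. These define *valid* objects:

- Every object of level $0$ is valid.
- An object of level $1$ is valid if its entries strictly increase.
- For $t\ge1$, an object $z$ of level $t+1$ is valid if $z[j]$ is valid for every $j\in I_t$ and $z[j][\pi_t(j)]$ is the same for all $j\in I_t$.

For $p\in I_D$, put $p_D=p$ and $p_{t-1}=\pi_t(p_t)$, and call $p_0$ the *root* of $p$. Given $p,q\in I_D$ with $p_0<q_0$, define two maps on valid objects of level $t+1$, where $0\le t\le D$:
$$(\phi z,\psi z)=\begin{cases}(z[p_t],\,z[q_t]),& t\text{ even},\\ (z[q_t],\,z[p_t]),& t\text{ odd}.\end{cases}$$
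For a valid object $z$ of level $t$, let $y_k(z)=\psi^k\phi^{t-k}z$ for $0\le k\le t$. These are strings. At level $D$, define
$$v_{pq}(z)=\sum_{k=0}^{D}(-1)^kw_k\,e_{y_k(z)},\qquad w_k=\sqrt{\frac2{D+2}}\,\sin\frac{\pi(k+1)}{D+2}, \tag{4}$$
where $e_y$ is the basis vector assigned to the string $y$.

---
**Algorithm 1:** Delivery of a short string

**Require:** The sender holds $z_0\in\{0,1\}^b$, where $2^b\ge J$ and $n\ge2^{bJ^D}$.

1. The sender transmits the basis vector of $z_0$. The receiver pads its list to $J$ distinct strings and sorts them to form $z_1$. Set $I_0=\{1,\dots,J\}$.
2. For $t=1,\dots,D$:
   - The holder of $z_t$ transmits the basis vector assigned to $z_t$. The other SS, which holds $z_{t-1}$, pads its list by repetition to a $J$-tuple $z_{t+1}$.
   - That SS forms the set $I_t$ of all $j$ such that $z_{t+1}[j]$ is valid and $z_{t+1}[j][i]=z_{t-1}$ for some $i\in I_{t-1}$. It lets $\pi_t(j)$ be the least such $i$.
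   - It delivers $(I_t,\pi_t)$ by one reduction (3), with the remaining short message sent bit by bit.
3. Set $I=I_D$. While $I$ contains a pair $p,q$ with $p_0<q_0$, take the first such pair and do the following:
   - The sender transmits $v_{pq}(z_D)$.
   - With one bit, the receiver names a $j\in\{p,q\}$ for which $v_{pq}(z_{D+1}[j])$ is farther than $\alpha$ from the received vector. Both SSs delete $j$ from $I$.
4. The receiver outputs $z_1[j_0]$, where $j_0$ is the common root of the remaining indices.

---

Our main result is the following.

**Proposition 1.** Suppose AS 2 holds, and let $n\ge1$, $\alpha\in(0,1)$ and $\eta\in(0,1/4]$.

1. On every connected graph,
$$\max\Big\{1,\frac{\ln(1/\eta)}{4\nu}\Big\}\le T(n,\alpha,\eta)\le C_N\Big(1+\frac{\ln(1/\eta)}{\nu}\Big),$$
where $C_N$ depends only on $N$.
2. On the complete graph, for each $\beta\in(\alpha,1)$ there is $C=C(\alpha,\beta,N)$ such that, for all $n$ and $\eta$,
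$$T(n,\alpha,\eta)\le\frac{\ln(1/\eta)}{\ln(1/\beta)}+C.$$
No such $C$ exists for $0<\beta<\alpha$.

The proof requires three more lemmas. The constants in the first two are absolute.

**Lemma 3.** For $\alpha>1/4$, Algorithm 1 is well defined, outputs $z_0$, and takes $O(m)$ rounds.

**Lemma 4.** For all $n$, $\alpha$ and $B\ge n$, an SS can deliver $B$ bits to a neighbor in $O(1+B/(n\nu))$ rounds.

**Lemma 5.** For every finite family of points in $\mathbb B$, some point of $\mathbb R^n$ lies within $\alpha$ of at least a fraction
$$\sigma=\frac{\alpha^n}{\sqrt{4\pi(2+n/m)}}$$
of the family.

*Proof of Proposition 1.* We begin with the lower bounds. Clearly $T\ge1$. Let $c_2=\dots=c_N=0$, and let $c_1$ range over a maximal subset of $\mathbb B$ with pairwise distances greater than $2\eta$. By volume, this set has at least $(2\eta)^{-n}$ points.

Make all links error-free except those leaving SS 1. We maintain a set of values of $c_1$ for which SSs $2,\dots,N$ have identical histories. In each round, apply Lemma 5 to the vectors that SS 1 would transmit for these values. Give the resulting point to all neighbors of SS 1, and retain the values for which this is admissible. At least a fraction $\sigma$ survives each round.

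At the end at most one value can survive, since SS 2 must approximate it within $\eta$. Hence
$$T\ge\frac{n\ln(1/(2\eta))}{n\ln(1/\alpha)+\frac12\ln\big(4\pi(2+n/m)\big)}. \tag{5}$$
The denominator is at most $n\ln(1/\alpha)+\frac12\ln(8\pi)+n/(4m)$, which is at most $2n\nu$ by (1). The numerator is at least $\frac n2\ln(1/\eta)$. This proves the lower bound in Part 1. Letting $n\to\infty$ in (5), and then $\eta\to0$, excludes $\beta<\alpha$ in Part 2.

For the upper bounds, each SS rounds $c_i$ to a fixed $(\eta/N)$-net of $\mathbb B$. This takes $B=\lceil n\log_2(3N/\eta)\rceil$ bits. Once all strings reach all SSs, each SS adds the same net points. Passing the strings along a spanning tree takes $N(N-1)$ deliveries, so Lemma 4 proves Part 1.

On the complete graph, fix $\beta_1\in(\alpha,\beta)$. All SSs transmit simultaneously using Lemma 1, which takes $\lceil B/(n\log_2(1/\beta_1))\rceil$ rounds. Each ordered pair then resolves its list by Lemma 2, using Lemma 4 to deliver the name of the map. Since $\log_2(KB)/n=O(1+\ln\ln(1/\eta))$, the total is
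$$\frac{\ln(1/\eta)}{\ln(1/\beta_1)}+O\big(1+\ln\ln(1/\eta)\big),$$
with constants depending only on $\alpha$, $\beta_1$ and $N$. As $\beta_1<\beta$, this proves Part 2. ∎

### C. Gradient Algorithm and Its Convergence Analysis

Let $L=\sum_iL_i$ and $\mu=\sum_i\ell_i$. Fix a $(1/5)$-net of $\mathbb B$ with at most $11^n\le2^{4n}$ points.

---
**Algorithm 2:** Gradient descent without an error-free channel

**Require:** All SSs know $L_1,\dots,L_N$, a starting point $x^{(0)}$, and $G_0>0$ with $\|\nabla f_i(x^{(0)})\|\le L_iG_0/L$ for all $i$. Set $g_i^{(-1)}=0$.

For $k=0,1,\dots$:

1. SS $i$ finds a net point $d_i$ nearest to $L(\nabla f_i(x^{(k)})-g_i^{(k-1)})/(L_iG_k)$. It delivers $d_i$ to all SSs along a spanning tree, using Lemma 4.
2. Every SS computes $g_i^{(k)}=g_i^{(k-1)}+(L_iG_k/L)d_i$ for all $i$, and $h^{(k)}=\sum_ig_i^{(k)}$.
3. Every SS sets $x^{(k+1)}=x^{(k)}-h^{(k)}/L$ and $G_{k+1}=G_k/5+\|h^{(k)}\|$.

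---

**Proposition 2.** Under AS 1 and AS 2, each iteration of Algorithm 2 takes $O(N^2(1+1/\nu))$ rounds. All SSs hold the same iterates, and
$$f(x^{(k)})-f(x^\star)\le\Big(1-\frac{\mu}{2L}\Big)^k\Big(f(x^{(0)})-f(x^\star)+\frac{G_0^2}{8L}\Big).$$

*Proof.* The round count and the agreement follow from Lemma 4. We claim that $\|\nabla f_i(x^{(k)})-g_i^{(k-1)}\|\le L_iG_k/L$. This holds for $k=0$. If it holds for $k$, then $\|\nabla f_i(x^{(k)})-g_i^{(k)}\|\le L_iG_k/(5L)$. The next step changes $\nabla f_i$ by at most $L_i\|h^{(k)}\|/L$, so the claim holds for $k+1$.

Write $g=\nabla f(x^{(k)})$. Summing over $i$ gives $\|h^{(k)}-g\|\le G_k/5$. The descent lemma and the bound $G_{k+1}\le2G_k/5+\|g\|$ now yield
$$f(x^{(k+1)})\le f(x^{(k)})-\frac{\|g\|^2}{2L}+\frac{G_k^2}{50L},\qquad G_{k+1}^2\le\frac8{25}G_k^2+2\|g\|^2.$$
Put $V_k=f(x^{(k)})-f(x^\star)+G_k^2/(8L)$. Since $\|g\|^2\ge2\mu(f(x^{(k)})-f(x^\star))$, we obtain
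$$V_{k+1}\le\Big(1-\frac\mu{2L}\Big)\big(f(x^{(k)})-f(x^\star)\big)+\frac{12}{25}\cdot\frac{G_k^2}{8L}\le\Big(1-\frac\mu{2L}\Big)V_k .$$
Iterating this inequality completes the proof. ∎

For $f_i(x)=\frac12\|x-c_i\|^2$ with $c_i\in\mathbb B$, the minimizer is $\sum_ic_i/N$. The proof of (5) uses only the output of SS 2, so it applies to every algorithm that locates this minimizer within $\eta/N$ at all SSs. For fixed $N$ and $\alpha>1/4$, the round count of Algorithm 2 on this family is therefore optimal up to a constant factor.

## IV. Lower Bounds below the Plotkin Threshold

If $\alpha<1/\sqrt2$, take a positive-rate binary code of relative distance greater than $\alpha^2$, with entries $\pm1/\sqrt n$. It delivers $n$ bits to any number of neighbors in $O_\alpha(1)$ rounds, without replies. The next result, proved in the Appendix, shows what changes on the other side of this threshold.

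**Proposition 3.** Suppose AS 2 holds with $1/\sqrt2<\alpha<1$. The constants in Parts 1 and 2 depend only on $\alpha$.

1. If the sender ignores what it receives, delivering $n$ bits to a sole neighbor takes $\Omega(n/\log n)$ rounds.
2. Let the sender be the center of a star with $d\ge3$ leaves, and let $n\ge\log_2d$. Delivering $n$ bits to all leaves takes $\Omega(\log d/\log\log d)$ rounds, even if the links from the leaves to the center are error-free. With such error-free links, $O(\log d)$ rounds suffice.
3. Let $N=2$. There is $M_0(m)$ such that, for every $n$ and every $M\ge M_0(m)$, delivering one of $M$ messages takes more than $(\sqrt{m-1}-3)/2$ rounds. If the return link is error-free and $n\ge M$, then $2+\lceil\log_2m\rceil$ rounds suffice.

Part 2 is caused by errors that differ between receivers. Suppose instead that all leaves receive the same error, as in the IGDDS baseline of [1]. Then one leaf can answer for all, and Lemma 4 gives $O_\alpha(1)$ rounds.

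Part 3 applies, for example, when the vector to be shared is an unknown coordinate vector, so that $M=n$. An error-free return link then lowers the cost from $\Omega(\sqrt m)$ to $O(\log m)$ as $m$ grows. Our $M_0(m)$ is a hypergraph Ramsey number, so this separation is only asymptotic.

## V. Conclusion

With bounded link errors and any amplitude $P>\epsilon$, peers can maintain exact synchrony and converge to the exact optimum without an error-free medium. For a fixed network, we determined the cost of one synchronization up to a constant factor. For a fully connected network, we also determined the optimal dimension-free contraction factor.

The codes are existential, and we do not claim efficient decoding. The best dependence on $N$ remains open. So does the cost of short messages in Part 3 of Proposition 3, which for $M_0(m)\le M\le n$ lies between orders $\sqrt m$ and $m$.

## Appendix

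### A. Proof of Lemma 1

Let $\alpha'=\sqrt{\alpha\beta}$ and $\delta=\alpha'-\alpha$. For each message, draw $T$ independent uniform points of $\mathbb B$. The receiver projects each received vector onto $\mathbb B$ and rounds it to a $\delta$-net with at most $(3/\delta)^n$ points. It lists the messages whose vectors lie within $\alpha'$ of the rounded point in every round. The true message is always listed.

For a fixed sequence of net points, messages are listed independently, each with probability at most $(\alpha')^{nT}$. The probability that some sequence lists more than $K$ messages is thus at most
$$\big[(3/\delta)(\alpha'/\beta)^{K+1}\big]^{nT}.$$
This is less than one if $K\ge\ln(3/\delta)/\ln(\beta/\alpha')$.

If $\alpha>1/4$ and $\beta=\sqrt\alpha$, then (1) gives $\delta\ge1/(32m)$, $\ln(\beta/\alpha')\ge1/(8m)$ and $\ln(1/\beta)\ge1/(4m)$. The remaining claims follow. ∎

### B. Proof of Lemma 2

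A uniformly random map is injective on a given set of at most $K$ strings with probability greater than $1/2$. There are at most $2^{KB}$ nonempty sets of this kind. By the union bound, $KB$ independent maps have the required property with positive probability. ∎

### C. Proof of Lemma 3

There are $2^{bJ^t}\le n$ objects of level $t\le D$, so each can be assigned a basis vector. By (2), all lists in steps 1 and 2 have size at most $J$.

*The true candidate is retained.* Call $j\in I_t$ *correct* if $z_{t+1}[j]=z_t$. The object $z_1$ is valid, and $I_0$ contains a correct index.

Suppose that $z_t$ is valid and $I_{t-1}$ contains a correct index. The list $z_{t+1}$ contains $z_t$, and its position $j$ passes the test defining $I_t$. Thus $I_t$ contains a correct index. For every correct $j\in I_t$, the index $\pi_t(j)$ is correct by its definition. Also, $z_{t+1}$ is valid, because its entries indexed by $I_t$ are valid and $z_{t+1}[j][\pi_t(j)]=z_{t-1}$ for all $j\in I_t$.

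By induction, $I_D$ contains a correct index, and the root $j_0$ of any correct index satisfies $z_1[j_0]=z_0$.

*Two candidates give shifted chains.* Fix $p,q\in I_D$ with $p_0<q_0$. The maps $\phi$ and $\psi$ preserve validity. For a valid object $z$ of level $t+1\ge2$, we have
$$z[p_t][p_{t-1}]=z[q_t][q_{t-1}].$$
The roles of $p$ and $q$ alternate with the level, so this says that $\phi\psi z=\psi\phi z$. Consequently, for valid $z$ of level $t\ge1$ and $0\le k<t$,
$$y_k(\phi z)=y_k(z),\qquad y_k(\psi z)=y_{k+1}(z). \tag{6}$$
Moreover, $z'=\psi^k\phi^{t-1-k}z$ is a valid object of level $1$, so
$$y_k(z)=z'[p_0]<z'[q_0]=y_{k+1}(z).$$
The basis vectors in (4) are therefore distinct. Since $\sum_kw_k^2=1$, each $v_{pq}(z)$ is a unit vector.

*Each comparison removes an incorrect index.* As $D$ is even, the sender holds $z_D$ and the receiver holds $z=z_{D+1}$, with $\phi z=z[p]$ and $\psi z=z[q]$. Put $w_{-1}=w_{D+1}=0$. By (6),
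$$v_{pq}(z[p])+v_{pq}(z[q])=\sum_{k=0}^{D+1}(-1)^k(w_k-w_{k-1})\,e_{y_k(z)}.$$
The weights satisfy $w_{k-1}+w_{k+1}=2\cos(\pi/(D+2))\,w_k$ for $0\le k\le D$. The squared norm of this sum is therefore $2-2\cos(\pi/(D+2))$, and the mean of the two codewords has norm
$$\sin\frac{\pi}{2D+4}<\frac{\pi}{4\sqrt m}<\frac1{\sqrt m}.$$
By (2), at least one codeword is farther than $\alpha$ from the received vector. Its index is not correct, since the codeword of a correct index is the one that was transmitted. Step 3 thus ends after at most $J-1$ comparisons and retains every correct index. The output is $z_0$.

*Round count.* Each pair $(I_t,\pi_t)$ is described by at most $J^2$ bits. Since $D\ge4$, we have $n\ge2^{J^4}$, so by (3) its delivery takes $O(\log2m)$ rounds. The total is $O(D\log2m+J)=O(m)$. ∎

### D. Proof of Lemma 4

Suppose first that $\alpha\le1/4$. A maximal subset of $\mathbb B$ with pairwise distances greater than $2\alpha$ has at least $(2\alpha)^{-n}$ points. It carries $\Omega(n\ln(1/\alpha))=\Omega(n\nu)$ bits per round, as required.

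Now let $\alpha>1/4$. By (1), $\min\{n,m\}\le5/\nu$. After splitting the string into blocks, it suffices to deliver $n$ bits in $O(\min\{n,m\})$ rounds. If $n\le m$, or if $n$ is below an absolute constant $n_0$, send them one at a time.

Otherwise apply the reduction (3) twice, at a total cost of $O(m)$. What remains is a string of length
$$b=O(\log2m+\log\log n).$$
If $n\le2^{2^m}$ or $2^b<J$, then $b=O(m)$, and we again send the bits one at a time.

In the remaining case $m<\log_2\log_2n$. Hence $b=O(\log\log n)$ and
$$J^D=\exp\big(O(\sqrt m\log2m)\big)=(\log n)^{o(1)},$$
uniformly in $m$. For a sufficiently large absolute $n_0$, this gives $bJ^D\le\log_2n$. Lemma 3 completes the delivery. ∎

### E. Proof of Lemma 5

Lift each $u\in\mathbb B$ to the unit vector $\hat u=(u,\sqrt{1-\|u\|^2})\in\mathbb R^{n+1}$. Let $\omega$ be a uniform unit vector in $\mathbb R^{n+1}$. Then $\|\hat u-\omega/\sqrt m\|\le\alpha$ exactly when the angle between $\hat u$ and $\omega$ is at most $\arcsin\alpha$. This has probability
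$$\frac{\alpha^n\int_0^1s^{n-1}(1-\alpha^2s^2)^{-1/2}\,ds}{\int_0^\pi\sin^{n-1}\theta\,d\theta}.$$
By Jensen's inequality with density $ns^{n-1}$, the integral in the numerator is at least
$$\frac1n\Big(1-\frac{\alpha^2n}{n+2}\Big)^{-1/2}\ge\frac1{\sqrt{n(2+n/m)}}.$$
The denominator is at most $2\sqrt{\pi/n}$. This is immediate for $n=1$, and for $n\ge2$ it follows from $\cos\theta\le e^{-\theta^2/2}$ on $[-\pi/2,\pi/2]$.

The probability is thus at least $\sigma$, so some $\omega$ works for a fraction $\sigma$ of the family. Dropping the last coordinate does not increase distances. ∎

### F. Proof of Proposition 3

We use two forms of Ramsey's theorem [18].

- Every $T$-coloring of the pairs of $(T+1)^{kT}$ points has $k$ points whose pairs all share a color.
- For all $a$, $s$ and $c$, every $c$-coloring of the $a$-subsets of a sufficiently large finite set has $s$ points whose $a$-subsets all share a color.

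*Part 1.* Choose an integer $k>1+1/(2\alpha^2-1)$. Any $k$ points of $\mathbb B$ satisfy $\sum_{i<j}\|u_i-u_j\|^2\le k^2<4\alpha^2\binom k2$, so two of them are within $2\alpha$.

Consider a $T$-round one-way code with $M$ messages. Every pair of messages must have a round in which their transmissions are more than $2\alpha$ apart. Otherwise the receiver could be given their midpoints throughout. Color each pair by such a round. There are no $k$ messages whose pairs share a color, so
$$M<(T+1)^{kT}. \tag{7}$$
Taking $M=2^n$ proves Part 1.

*Part 2.* Restrict to $d$ messages, numbered modulo $d$. Assign each pair $\{x,x'\}$ to leaf $x+x'\bmod d$. The pairs assigned to one leaf are disjoint.

Construct $d$ executions simultaneously, one for each message. Suppose that in some round the center's transmissions in executions $x$ and $x'$ are within $2\alpha$. Then give their midpoint to the assigned leaf in both executions. Make all other receptions exact. Every execution is admissible.

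If a pair is within $2\alpha$ in every round, its leaf has the same history in both executions and fails. The coloring argument above therefore gives (7) with $M=d$, which proves the lower bound.

For the upper bound, the center broadcasts a $B$-bit string using Lemma 1, and the leaves return their lists exactly. By Lemma 2, the center finds a map that is injective on the union of these lists. It broadcasts the name and value of the map bit by bit. This takes $O_\alpha(1+B/n+\log(dB))$ rounds, which suffices when $B=n\le d$.

If $n>d$, the center first broadcasts its string using Lemma 1 and collects the lists. It then applies the preceding procedure to the $O_\alpha(d)$ bits that specify the true position in every list. The total is again $O_\alpha(\log d)$.

*Part 3.* For the upper bound, the sender transmits a basis vector and the receiver returns its list. The sender then delivers the true position bit by bit.

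For the lower bound, consider a correct algorithm with $T\ge1$ rounds. Extend its transmission rules arbitrarily to inadmissible histories, with values in $\mathbb B$. Place copies of the sender at the integers, each with its own message, and copies of the receiver at the half-integers. In each round, give every copy the midpoint of its two neighbors' transmissions. By induction, a transmission in round $t$ depends only on the messages within distance $(t-1)/2$.

Put $a=\lfloor T/2\rfloor$ and $r=2a+1\le T+1$. Place messages $x_1<\dots<x_{r+1}$ at positions $-a,\dots,a+1$. Consider the three pairs of positions
$$(0,1),\qquad(-\tfrac12,\tfrac12),\qquad(\tfrac12,\tfrac32).$$
For each pair and each round, the two transmissions have the form $g(x_1,\dots,x_r)$ and $g(x_2,\dots,x_{r+1})$. The function $g$ depends only on the pair and the round.

Suppose all $3T$ of these distances are at most $2\alpha$. Then the receiver at $1/2$ forms an admissible execution with the sender at $0$, and also with the sender at $1$. Their messages differ, which is a contradiction. Hence we may color each increasing $(r+1)$-tuple by one of the $3T$ distances that exceeds $2\alpha$.

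For sufficiently large $M$, Ramsey's theorem gives $2r+1$ messages and a single function $g$ such that
$$\|g(x_1,\dots,x_r)-g(x_2,\dots,x_{r+1})\|>2\alpha$$
for every increasing tuple of these messages.

Slide a window of length $r$ along these messages in increasing order. It passes from the first $r$ messages to the last $r$ in $r+1$ steps. If the middle message is omitted, it does so in $r$ steps. The two walks form a closed walk of odd length $2r+1$. Let $g_0,\dots,g_{2r+1}=g_0$ be the values of $g$ along it. Consecutive values are more than $2\alpha$ apart, so we can choose the starting point to have $\|g_0\|>\alpha$.

The parallelogram identity gives $\|g_i+g_{i+1}\|<2\sqrt{1-\alpha^2}=2/\sqrt m$. Therefore
$$2\alpha<\|2g_0\|=\Big\|\sum_{i=0}^{2r}(-1)^i(g_i+g_{i+1})\Big\|<\frac{2(2r+1)}{\sqrt m}.$$
Thus $\sqrt{m-1}=\alpha\sqrt m<2r+1\le2T+3$. Take $M_0(m)\ge2$ large enough for the Ramsey step at every $T\le(\sqrt{m-1}-3)/2$. This proves Part 3. ∎
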